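# Solving Local Linear Systems in Subpolynomial Time Using a Preprocessed Host Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Laplacian systems with a boundary condition $b$ in which the conductances are unknown and are queried one edge at a time. We assume a known *host* network that dominates the true network edge by edge, and whose Dirichlet Laplacian is within a factor $\kappa$ of the true one. Knowing each conductance within a factor $\kappa$ is enough. Let $n$ bound the size of the host and the ratio of its conductances, and let $\kappa\le\log n$ and $\epsilon\ge1/n$. After polynomial-time preprocessing of the host alone, a randomized algorithm finds the solution at any given vertex, with additive error $\epsilon\|b\|_\infty$, in time
$$\exp\Big(O\big(\sqrt{\kappa\log n\,\log(\epsilon^{-1}\log n)}\,\log\log n\big)\Big).$$
For constant $\kappa$ and $\epsilon$ it reads only $n^{o(1)}$ conductances. Nothing is assumed about expansion, degrees, geometry or exit times. The same bound holds for sampling, within total variation distance $\epsilon$, the exit point of a random walk and the Dirichlet heat kernel pagerank at a prescribed time $1\le t\le n$.

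**Keywords:** local algorithms, graph Laplacian, boundary conditions, preconditioning, heat kernel pagerank

## 1 Introduction

Suppose the voltage is fixed on the boundary of a large resistor network, and we want the voltage at one interior point. We have the wiring diagram and the nominal value of every resistor. The actual values may be off by a factor of two, in an arbitrary pattern, and each can be found only by measuring it. The nominal values can then give a completely wrong answer. How many resistors must be measured?

The same question arises for agents who average the opinions of their neighbors while a set of leaders holds fixed opinions. The possible links are known, but their present strengths are not, and some links may be down. We want the final opinion of one follower without polling the whole network.

Both are local linear systems with a boundary condition in the sense of Chung and Simpson [5]. Their aim was a solver whose cost is governed by the part of the solution that is requested. Using Dirichlet heat kernel pagerank, they approximate the solution on a set of $s$ vertices with about $s^3$ random walk steps, where $s^3$ bounds the inverse of the least Dirichlet eigenvalue.

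Andoni, Krauthgamer and Pogrow [2] later computed a single coordinate of a diagonally dominant system in time polynomial in its condition number and $\log n$ (see also [7]). For PageRank, the dependence on conditioning has been removed, at a cost almost linear in a bound on the volume of the support [12]. Dynamic data structures [6, 9] answer electrical queries quickly, but they read every weight. On a large, badly conditioned system, all of these bounds are polynomial in its size.

Global solvers deal with bad conditioning by preconditioning [21], so that only the condition number *relative* to a second matrix matters. This paper shows that a local solver can do the same on every graph, provided the second matrix is the Laplacian of a network that dominates the true one edge by edge. In the resistor problem, $n^{o(1)}$ measurements suffice for any fixed additive accuracy. We know of no earlier bound of this form for general graphs. The closest methods we know in numerical analysis assume smooth coefficients [18] or independent random coefficients on a lattice [15].

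### 1.1 A Summary of the Main Results

The host has known conductances $c_e$. The true conductances satisfy $0\le w_e\le c_e$, and the two Dirichlet Laplacians satisfy $L_c\preceq\kappa L_w$. The number $n$ bounds the size of the local system and the ratio of the host conductances. For $1\le\kappa\le\log n$ and $1/n\le\epsilon\le1/2$, write
$$\Phi=\exp\Big(C\sqrt{\kappa\log n\,\log(\epsilon^{-1}\log n)}\,\log\log n\Big),$$
where $C$ is an absolute constant. This is $n^{o(1)}$ whenever $\kappa\le(\log n)^{0.99}$ and $\epsilon\ge(\log n)^{-O(1)}$.

Our main result is Theorem 5. After polynomial-time preprocessing of the host, the exit point of the true random walk from any vertex can be sampled within total variation distance $\epsilon$ in time $\Phi$. The algorithm `HostSolver` averages the boundary values at such points. Corollaries 1 and 2 treat Dirichlet heat kernel pagerank and the Green's function. The preprocessing never sees $w$ or $b$, so both may change between calls at no cost, as long as the hypotheses still hold.

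The proof has three parts.

* Adding edges whose total Laplacian is spectrally small hardly changes the exit law from *any* vertex (Theorem 1).
* We use this freedom to add a hierarchy of hub vertices. In the enlarged network, a walk to the boundary splits into $n^{o(1)}$ pieces on average, called jumps (Theorem 2 and Lemma 5).
* A jump can be sampled from a low-degree expansion around the host, without following the walk (Theorem 3).

Several ingredients come from earlier work. Expansion around a reference medium is classical in the theory of composites [14]. Sampling the terms of a matrix series goes back to Ulam and von Neumann [8], and we control the variance with the localization theorem of Schild, Rao and Srivastava [20]. Replacing a walk by jumps is the idea of walk on spheres [16] and of shortcutting [19]. Our clusters come from recursive spectral partitioning [11]. As in other multilevel algorithms, such as [9], the costs that multiply across levels must be kept much smaller than the reduction in size.

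### 1.2 Organization

Section 2 sets up the problem and proves two energy estimates. Section 3 proves the stability of the exit law. Section 4 constructs the hubs, and Section 5 shows how to sample a jump. Section 6 assembles the solver and derives the corollaries. Section 7 gives examples and open questions.

## 2 Basic Definitions and Facts

A *network* is a finite connected loopless multigraph $(V,E)$ with conductances $c_e>0$ and a nonempty boundary $\partial\subset V$. Put $S=V\setminus\partial$. For a local system inside a larger graph, $\partial$ is the vertex boundary of $S$, and only the edges meeting $S$ are kept.

For an arbitrarily oriented edge $e=yy'$, let $\nabla_ef=f(y)-f(y')$. For any nonnegative conductances $a$, define
$$L_af(y)=\sum_{e=yy'}a_e\big(f(y)-f(y')\big),\qquad \Gamma_af(y)=\sum_{e\ni y}a_e(\nabla_ef)^2,$$
$$\mathcal E_a(f,f')=\sum_ea_e\nabla_ef\,\nabla_ef'=\langle f,L_af'\rangle,\qquad \mathcal E_a(f)=\mathcal E_a(f,f).$$
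The indicator of a set $X$ is $\chi_X$, and the average of $f$ over $X$ is $\bar f_X$. Unmarked norms are Euclidean or spectral, and $\log$ has base 2. See [13] for the standard electrical facts used below.

### 2.1 The Local System and Its Host

**Definition 1.** Conductances $w$ are *$\kappa$-hosted* by the network if

1. $0\le w_e\le c_e$ for every edge $e$, and
2. $\mathcal E_c(f)\le\kappa\,\mathcal E_w(f)$ for every $f$ vanishing on $\partial$.

Given $b\in\mathbb R^\partial$, the *local solution* is the unique $x$ with $L_wx=0$ on $S$ and $x=b$ on $\partial$. It differs from the normalized solution of [5] only by scaling with square roots of degrees.

**Example.** If estimates $\hat w_e\le w_e\le\kappa\hat w_e$ are known, take $c=\kappa\hat w$. Edges may also be absent. Suppose the true graph is an unweighted subgraph of a known graph. Suppose also that the edges of the known graph can be routed in the true one by paths of length at most $p$, with at most $p'$ paths on any edge. Then Cauchy–Schwarz gives $\kappa\le pp'$.

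Arithmetic on reals, a query to $w_e$ or $b(y)$, and a draw from a stored distribution each cost one unit of time. Since $n$ is only an upper bound, we assume it exceeds a suitable absolute constant. Throughout,
$$\beta=(\log n)^3,\qquad \kappa\le\log n\le\beta .$$
Let $W=\sum_ec_e$. The *spread* of a network is $\Xi=|V|^2W/c_{\min}$. A network is *moderate* if $|V|\le4n$ and $\Xi\le2^{\beta/4}$.

### 2.2 Random Walks and the Green's Function

We run the walk as a sequence of *attempts*. At $y$, choose an incident edge $e$ with probability proportional to $c_e$. Cross it with probability $w_e/c_e$, and otherwise stay at $y$. Apart from pauses, this is the random walk with conductances $w$. The *exit law* from $v$ is the law of the first vertex of $\partial$ that it visits, and $x(v)$ is the mean of $b$ under this law.

A *ground* is a set $T\supseteq\partial$. The *Green's function* from $v\notin T$ is the function $g\ge0$ that vanishes on $T$ and satisfies
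$$\mathcal E_w(g,f)=f(v)\quad\text{for all $f$ vanishing on $T$.}\tag{1}$$
Before the walk from $v$ reaches $T$, the expected number of attempts from $y$ along $e$ is $g(y)c_e$.

Capacities always refer to the host conductances. For $Y\subseteq V\setminus T$, let $\mathrm{cap}(Y)$ be the least $\mathcal E_c(f)$ with $f=1$ on $Y$ and $f=0$ on $T$. The minimizer $\phi_Y$ takes values in $[0,1]$ and has $L_c\phi_Y\ge0$ off $T$. Capacity is subadditive, and
$$c_{\min}/|V|\le\mathrm{cap}(v)\le W,\qquad g(v)\le\kappa/\mathrm{cap}(v).\tag{2}$$
The last bound follows from $g(v)=\mathcal E_w(g)\ge g(v)^2\mathrm{cap}(v)/\kappa$.

### 2.3 Two Energy Estimates

The first estimate turns inequalities between quadratic forms into statements about a walk from a single vertex. Logarithmic estimates of this kind are well known; see [3, 4] for related uses.

**Lemma 1.** *If $w$ is $\kappa$-hosted by a moderate network, then every Green's function satisfies $\mathcal E_w(\sqrt g)\le\beta$.*

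*Proof.* Take $f=\ln(1+Wg)$ in (1), and use $(r-r')(\ln r-\ln r')\ge4(\sqrt r-\sqrt{r'})^2$. This gives
$$\mathcal E_w\big(\sqrt{g+1/W}\big)\le\tfrac14\ln(1+Wg(v)).$$
The function $\sqrt{g+1/W}-\sqrt g$ takes values in $[0,W^{-1/2}]$, so its energy is at most 1. By (2), $\mathcal E_w(\sqrt g)\le\frac12\ln(1+\kappa\Xi)+2\le\beta$. ∎

The second is a discrete Caccioppoli inequality.

**Lemma 2.** *Let $a$ be nonnegative conductances, and let $\sum_j\psi_j^2\le1$ pointwise. Then for every $f$,*
$$\sum_j\langle f^2,\Gamma_a\psi_j\rangle\le8\,\mathcal E_a(f)+4\sum_j\langle f^2,\psi_jL_a\psi_j\rangle .$$

*Proof.* Call the left side $I$ and the last sum $J$, and put $h=\sum_j\psi_j^2$. The identity $\Gamma_a\psi=2\psi L_a\psi-L_a(\psi^2)$ gives $I=2J-\mathcal E_a(f^2,h)$. On an edge $e=yy'$,
$$(\nabla_eh)^2\le4\sum_j(\nabla_e\psi_j)^2,\qquad \big(\nabla_e(f^2)\big)^2\le2\big(f(y)^2+f(y')^2\big)(\nabla_ef)^2 .$$
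By Cauchy–Schwarz, $|\mathcal E_a(f^2,h)|\le\sqrt{8I\,\mathcal E_a(f)}\le I/2+4\mathcal E_a(f)$. Rearranging proves the lemma. ∎

Applied to the single function $1-\phi_Y$, the lemma gives
$$\langle f^2,\Gamma_c\phi_Y\rangle\le8\,\mathcal E_c(f)\quad\text{for all $f$ vanishing on $T$.}\tag{3}$$

## 3 Stability of the Local Solution Under Added Edges

We will change the network to make its walk easier to simulate. The walk may use the new edges many times before it exits. Nevertheless the exit law is almost unchanged.

**Theorem 1.** *Let $w$ be $\kappa$-hosted by a moderate network, and let $0<\alpha\le1$. Let $a$ be nonnegative conductances on pairs of vertices, with $\mathcal E_a(f)\le\alpha\,\mathcal E_w(f)$ for all $f$ vanishing on $\partial$. Then from every vertex, the exit laws for $w$ and $w+a$ are within total variation distance $6\beta\sqrt\alpha$.*

*Proof.* Fix $v\in S$ and a subset of $\partial$. Let $h$ and $\tilde h$ be the local solutions for $w$ and $w+a$ whose boundary condition is the indicator of that subset. Let $g$ be the Green's function for $w$ from $v$, with ground $\partial$. Since $g$ vanishes on $\partial$, we have $\mathcal E_w(g,h)=0$ and $\mathcal E_{w+a}(g,\tilde h)=0$. Hence by (1),
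$$\tilde h(v)-h(v)=\mathcal E_w(g,\tilde h-h)=-\mathcal E_a(g,\tilde h).$$
On an edge $e=yy'$ we have $(\nabla_eg)^2\le2(g(y)+g(y'))(\nabla_e\sqrt g)^2$. So by Cauchy–Schwarz,
$$\mathcal E_a(g,\tilde h)^2\le2\,\mathcal E_a(\sqrt g)\,\langle g,\Gamma_{w+a}\tilde h\rangle .$$
Lemma 1 gives $\mathcal E_a(\sqrt g)\le\alpha\beta$. Since $L_{w+a}\tilde h=0$ wherever $g\ne0$, Lemma 2 gives $\langle g,\Gamma_{w+a}\tilde h\rangle\le8\mathcal E_{w+a}(\sqrt g)\le16\beta$. Thus $|\tilde h(v)-h(v)|\le\beta\sqrt{32\alpha}$. ∎

## 4 A Hub Construction Algorithm

This section concerns only the host, so we omit the subscript $c$. A *hub* over a set $X$ is a new interior vertex, joined to every vertex of $X$ by an edge of the same conductance $a_X$.

Given a set $Z$ of terminals, we add a much smaller set of hubs and assign a cutoff function to each terminal. Property (iii) below will make each jump cheap, and property (iv) will make the jumps few.

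**Theorem 2.** *Let $N$ be a network with at most $2n$ vertices and spread at most $2^{\beta/5}$. Let $\emptyset\ne Z\subseteq S$, $k\ge\beta^2$ and $n^{-3}\le\eta\le1$, and put $K=\beta^7/\eta$. In polynomial time one can construct a network $N^+$, by adding a set $Z^+$ of hubs over subsets of $Z$, and a family $\mathcal F$ of $[0,1]$-valued functions on $N^+$ that vanish on $T=Z^+\cup\partial$. They have the following properties, where $\mathcal E^+$, $\Gamma^+$ and $\mathrm{cap}$ refer to $N^+$ with ground $T$.*

*(i) $|Z^+|\le|Z|/\sqrt k$, and the spread grows by a factor of at most $n^6$. In particular $N^+$ is moderate.*

*(ii) $\sum_{\mathrm{hubs}}a_X\sum_{z\in X}(f(z)-\bar f_X)^2\le\eta\,\mathcal E(f)$ for every $f$ on $N$.*

*(iii) Each $z\in Z$ has a function $\Psi_z\in\mathcal F$ with $\Psi_z(z)\ge\frac12$ and $\mathcal E^+(\Psi_z)\le Kk\,\mathrm{cap}(z)$.*

*(iv) $\sum_{\Psi\in\mathcal F}\langle f^2,\Gamma^+\Psi\rangle\le K\,\mathcal E^+(f)$ for every $f$ vanishing on $T$.*

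We first cluster terminals at a single scale $\lambda$, and then apply this at increasing scales.

**Lemma 3.** *Let $\emptyset\ne U\subseteq Z$ and $\lambda>0$. In polynomial time one can partition $U$ into clusters $X$, and find functions $\psi_X\ge0$ on $N$ with $\sum_X\psi_X=1$, such that for every $f$,*
$$\frac\lambda\beta\sum_X\sum_{z\in X}(f(z)-\bar f_X)^2\le\mathcal E(f),\tag{4}$$
$$\sum_X\langle f^2,\Gamma\psi_X\rangle\le8\,\mathcal E(f)+4\lambda\sum_{z\in U}f(z)^2.\tag{5}$$
*Moreover, at least half of the vertices $z\in U$ are central, meaning that $\psi_X(z)\ge\frac12$ for the cluster $X$ containing $z$.*

*Proof.* The matrix $G=(L+\lambda\,\mathrm{diag}(\chi_U))^{-1}$, taken on all of $V$, is symmetric and entrywise nonnegative. Also $\lambda G\chi_U=\mathbf 1$. So the $U\times U$ block $R$ of $\lambda G$ is symmetric and stochastic. Minimizing a quadratic gives
$$\lambda\sum_{\{z,z'\}\subseteq U}R_{zz'}(f(z)-f(z'))^2=\min_h\Big[\mathcal E(h)+\lambda\sum_{z\in U}(h(z)-f(z))^2\Big]\le\mathcal E(f).\tag{6}$$

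Start with the single cluster $U$. Suppose a cluster $X$ violates, for some $f$, the inequality
$$\sum_{\{z,z'\}\subseteq X}R_{zz'}(f(z)-f(z'))^2\ge\beta^{-1}\sum_{z\in X}(f(z)-\bar f_X)^2 .$$
Cheeger's inequality then yields, in polynomial time, a nonempty $X'\subset X$ with $|X'|\le|X|/2$ whose total $R$-weight to $X\setminus X'$ is at most $2|X'|/\sqrt\beta$. Split $X$ accordingly. When no violation remains, (6) implies (4).

Charge each split to its smaller side. Each vertex is charged at most $\log(2n)$ times, so the weight between different clusters is at most $2|U|\log(2n)/\sqrt\beta\le|U|/8$.

Put $\psi_X=\lambda G\chi_X$. For $z\in X$, the number $1-\psi_X(z)$ is the weight from $z$ to other clusters. These numbers sum to at most $|U|/4$, so at least half of $U$ is central. Finally $L\psi_X\le\lambda\chi_X$, so $\sum_X\psi_XL\psi_X\le\lambda\chi_U$. Lemma 2 now gives (5). ∎

---

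**Algorithm 1** `AddHubs`$(N,Z,k,\eta)$

1. Set $\lambda\leftarrow c_{\min}/|V|^2$ and $U\leftarrow Z$.
2. While $U\neq\emptyset$, perform a *stage*:
   * Set $U'\leftarrow\emptyset$.
   * While $U\ne\emptyset$, perform a *round*:
     * Apply Lemma 3 to $U$ and $\lambda$, in the original network $N$.
     * For each cluster with $|X|>k$, add a hub over $X$ with $a_X=\eta\lambda/\beta^3$, and move $X$ from $U$ to $U'$.
     * For each cluster with $|X|\le k$, remove its central vertices from $U$. Record them as a *group* with function $\psi_X$.
   * Set $U\leftarrow U'$ and $\lambda\leftarrow2\lambda$.

---

*Proof of Theorem 2.* Each round at least halves $U$, so a stage has at most $\beta$ rounds. If $z$ lies in a cluster with more than $k$ vertices, then (4) with $f=\chi_z$ gives
$$\lambda\le2\beta\,\mathcal E(\chi_z)\le2\beta W.\tag{7}$$
Hence there are at most $\log(2\beta\Xi)+2\le\beta$ stages and at most $\beta^2$ rounds in all. Every terminal ends in exactly one group.

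The clusters that receive hubs in one stage are disjoint, so $|Z^+|\le\beta|Z|/k\le|Z|/\sqrt k$. By (7), the hub edges at $z$ have total conductance at most $2\eta\,\mathcal E(\chi_z)/\beta$. Thus $|V|$ and $W$ at most double, while $c_{\min}$ decreases by a factor of at most $\beta^3|V|^2/\eta$. This proves (i). Multiplying (4) by $\eta/\beta^2$ and summing over the rounds proves (ii).

Now let $f$ vanish on $T$, and let $a(z)$ be the total conductance of the hub edges at $z$. Then $\mathcal E^+(f)=\mathcal E(f)+\sum_za(z)f(z)^2$. We claim that in every round,
$$\lambda\sum_{z\in U}f(z)^2\le2\beta^3\eta^{-1}\mathcal E^+(f).\tag{8}$$
In the first stage this holds because $f(z)^2\le|V|\,\mathcal E(f)/c_{\min}$. In a later stage, every $z\in U$ received a hub edge of conductance $\eta\lambda/(2\beta^3)$ in the preceding stage, and (8) follows again.

Extend each $\psi_X$ by zero to the hubs. Passing from $\Gamma$ to $\Gamma^+$ adds at most $\sum_za(z)f(z)^2$ to the left side of (5). By (8), each round therefore has
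$$\sum_X\langle f^2,\Gamma^+\psi_X\rangle\le9\beta^3\eta^{-1}\mathcal E^+(f).$$
List the groups as $Y_j$, with functions $\psi_j$, and put $K_0=9\beta^5/\eta$. Summing over the rounds gives
$$\sum_j\psi_j^2\le\beta^2,\qquad \sum_j\langle f^2,\Gamma^+\psi_j\rangle\le K_0\,\mathcal E^+(f).\tag{9}$$
For any two functions $h,h'$ and any edge $e=yy'$,
$$\big(\nabla_e(hh')\big)^2\le2h(y)^2(\nabla_eh')^2+2h'(y')^2(\nabla_eh)^2.\tag{10}$$
Together with (9), this yields
$$\sum_j\mathcal E^+(f\psi_j)\le(2K_0+2\beta^2)\,\mathcal E^+(f)\le3K_0\,\mathcal E^+(f).\tag{11}$$

Split each group into classes $Y_{j,i}=\{z\in Y_j:2^i\le\mathrm{cap}(z)<2^{i+1}\}$. By (2), a group has at most $\beta$ nonempty classes. For each nonempty class put $\phi_{j,i}=\phi_{Y_{j,i}}$. Let $\mathcal F$ consist of the functions $\psi_j\phi_{j,i}$, and let $\Psi_z=\psi_j\phi_{j,i}$ for $z\in Y_{j,i}$.

These functions vanish on $T$, and $\Psi_z(z)=\psi_j(z)\ge\frac12$. By (11) with $f=\phi_{j,i}$ and by subadditivity of capacity,
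$$\mathcal E^+(\Psi_z)\le3K_0\,\mathrm{cap}(Y_{j,i})\le6K_0k\,\mathrm{cap}(z).$$
This proves (iii).

For (iv), inequality (10) gives $\Gamma^+(\psi_j\phi_{j,i})\le2\psi_j^2\,\Gamma^+\phi_{j,i}+2\,\Gamma^+\psi_j$ pointwise. Apply (3) to $f\psi_j$, and then use (9) and (11):
$$\sum_{\Psi\in\mathcal F}\langle f^2,\Gamma^+\Psi\rangle\le\beta\sum_j\Big(16\,\mathcal E^+(f\psi_j)+2\langle f^2,\Gamma^+\psi_j\rangle\Big)\le50\beta K_0\,\mathcal E^+(f).$$
Since $50\beta K_0\le K$, the proof is complete. ∎

## 5 Jump Approximation Algorithm

A jump is a piece of the true walk, stopped at random in the region where a cutoff function varies.

**Definition 2.** Let $T$ be a ground, and let $\Psi:V\to[0,1]$ vanish on $T$. Put $q_e=\min\{1,\beta^2(\nabla_e\Psi)^2\}$. A *$\Psi$-jump* from $z$ runs the walk from $z$ and independently *marks* each attempt along $e$ with probability $q_e$. It stops on completing a marked attempt or on reaching $T$. Its *outcome* is its final position.

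**Theorem 3.** *In a moderate network with ground $T$, let $\Psi$ be as in Definition 2. Suppose $\Psi(z)\ge\frac12$ and $\mathcal E_c(\Psi)\le M\,\mathrm{cap}(z)$, where $M\ge1$. Let $e^{-\beta/5}\le\zeta\le\frac12$. For every $\kappa$-hosted $w$, the algorithm `ApproxJump` samples the outcome of a $\Psi$-jump from $z$ within total variation distance $\zeta$, in time*
$$(\log n)^{O(\sqrt\kappa\,\log(\beta M/\zeta))}.$$
*Its preprocessing does not use $w$, and takes time polynomial in $n$, $|E|$ and $\log M$.*

We begin by expressing the jump as a linear system. Let $\mu(y)=\sum_{e\ni y}q_ec_e$. On functions vanishing on $T$, define
$$\mathcal K_w(f)=\sum_e(1-q_e)w_e(\nabla_ef)^2+\sum_y\mu(y)f(y)^2 .$$
Define $\mathcal K_c$ in the same way with $c$ in place of $w$. Since $f(y)^2+f(y')^2\ge\frac12(\nabla_ef)^2$, we have $\mathcal K_c\ge\frac12\mathcal E_c$ and $\mathcal K_w\ge\frac12\mathcal E_w\ge\frac1{2\kappa}\mathcal E_c$. Also $\mathcal K_c(f)\le\mathcal E_c(f)+\sum_y\mu(y)f(y)^2$. Therefore
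$$\mathcal K_w\le\mathcal K_c\le3\kappa\,\mathcal K_w.\tag{12}$$

Let $u\ge0$ vanish on $T$ and satisfy $\mathcal K_w(u,f)=f(z)$ for all $f$ vanishing on $T$. This is the Green's function of the stopped walk: the jump makes on average $u(y)c_e$ attempts from $y$ along $e$. Hence
$$\pi(y)=\mu(y)u(y)$$
is the probability that the jump ends with a marked attempt from $y$. The next lemma, an estimate of Agmon type [1], shows that $\pi$ carries nearly all the probability.

**Lemma 4.** *The probability that the jump ends without a mark is at most $e^{-\beta/4}$.*

*Proof.* Let $\theta=e^{-\beta\Psi}$ and $F=\theta u\ge0$. Since $c_e\ge w_e$, an edge $e=yy'$ contributes to $\mathcal K_w(u,\theta^2u)$ at least
$$w_e\Big[F(y)^2+F(y')^2-2(1-q_e)\cosh(\beta\nabla_e\Psi)\,F(y)F(y')\Big].$$
This is at least $w_e(\nabla_eF)^2$, because $(1-r^2)\cosh r\le1$ for $|r|\le1$. Hence $\mathcal E_w(F)\le\theta(z)^2u(z)\le e^{-\beta}u(z)$. As in (2), $u(z)\le2\kappa/\mathrm{cap}(z)$.

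The probability in question is the sum of $(1-q_e)w_eu(y)$ over the edges $e=yy'$ with $y'\in T$. A nonzero term has $\beta\Psi(y)<1$, and so $u(y)\le3F(y)=3|\nabla_eF|$. The sum is therefore at most
$$3\sqrt{W\mathcal E_w(F)}\le3\sqrt{2\kappa\Xi}\,e^{-\beta/2}\le e^{-\beta/4}.\qquad∎$$

To sample from $\pi$ we use the following theorem. Here $|\Pi|$ is the entrywise absolute value of $\Pi$.

**Theorem 4** ([20, Theorem 1.5]). *Consider a weighted graph on $\nu$ vertices, with signed incidence matrix $B$ and diagonal conductance matrix $\mathbf C$. Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf C^{1/2}B$. Then $\big\|\,|\Pi|\,\big\|=O(\log^2\nu)$.*

The bound was later improved to $O(\log\nu)$ [10], which would affect only our constant $C$. Parallel edges are allowed. Indeed, if $\Pi'$ is the projection after merging them, then $|\Pi|=J|\Pi'|J^{\mathsf T}$ for a nonnegative matrix $J$ with orthonormal columns.

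*Proof of Theorem 3.* Form an auxiliary graph as follows. Contract $T$ to one vertex $o$, and give each edge $e$ conductance $(1-q_e)c_e$. For each $y\notin T$, add an edge $e_y$ from $y$ to $o$ with conductance $\mu(y)$. Discard loops and edges of conductance zero.

Let $A$ be the matrix $\mathbf C^{1/2}B$ of this graph with the column of $o$ deleted. The deletion does not change the column space, and we let $\Pi$ project onto that space. Let $\Sigma$ be diagonal, with entries $\sigma_e=w_e/c_e$ on the old edges and $\sigma_e=1$ on the edges $e_y$. Then $\mathcal K_c$ and $\mathcal K_w$ have matrices $A^{\mathsf T}A$ and $A^{\mathsf T}\Sigma A$. Only $\Sigma$ is unknown.

Put $\xi=Au$ and $\xi_0=A(A^{\mathsf T}A)^{-1}\chi_z$. Then
$$\Pi\Sigma\xi=\xi_0,\qquad \pi(y)=\sqrt{\mu(y)}\,\xi(e_y).$$
By (12), $\Pi\Sigma$ acts on the column space of $A$ as a self-adjoint operator with spectrum in $[1/(3\kappa),1]$. Since $\mathcal K_c\ge\frac12\mathcal E_c$, we have $\|\xi_0\|^2\le2/\mathrm{cap}(z)$. Also $\sum_y\mu(y)\le2\beta^2\mathcal E_c(\Psi)$. Consequently
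$$\Big(\sum_y\mu(y)\Big)^{1/2}\|\xi_0\|\le M':=2\beta\sqrt M.\tag{13}$$

Chebyshev approximation (see [17]) gives a polynomial $p(r)=\sum_{j\le d}p_jr^j$ of degree $d=O(\sqrt\kappa\log(\beta M/\zeta))$ such that
$$|p(r)-1/r|\le\frac{\zeta}{20M'}\qquad\text{for }\frac1{3\kappa}\le r\le1 .$$
Since $|p|\le3$ on $[\frac12,1]$, Bernstein's growth inequality bounds $|p|$ by $3\cdot15^d$ on the complex unit circle. Hence $|p_j|\le3\cdot15^d$. Define
$$\tilde\pi(y)=\sqrt{\mu(y)}\,\big(p(\Pi\Sigma)\xi_0\big)(e_y).$$
By Cauchy–Schwarz and (13), $\|\tilde\pi-\pi\|_1\le\zeta/20$.

Expanding the matrix products shows that $\tilde\pi(y)$ is a sum, over $j\le d$ and over edge sequences $e_0=e_y,e_1,\dots,e_j$, of the terms
$$\Big[\sqrt{\mu(y)}\;p_j\,\Pi(e_0,e_1)\cdots\Pi(e_{j-1},e_j)\,\xi_0(e_j)\Big]\;\sigma_{e_1}\cdots\sigma_{e_j}.\tag{14}$$
The bracketed coefficients are known. With $h_j=|\Pi|^j|\xi_0|$, their absolute values sum to
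$$\bar\pi(y)=\sqrt{\mu(y)}\sum_j|p_j|\,h_j(e_y).$$
By Theorem 4 and (13), the total $\Lambda=\sum_y\bar\pi(y)$ is at most $M'(\log n)^{O(d)}$. The preprocessing stores all the distributions used in the following algorithm that do not involve $w$.

---

**Algorithm 2** `ApproxJump`$(z,\Psi,\zeta)$

Repeat steps 1–4 at most $\lceil2\Lambda\ln(10/\zeta)\rceil$ times. If nothing is accepted, return $z$.

1. Draw $y$ with probability $\bar\pi(y)/\Lambda$.
2. Perform $m=\lceil(20\Lambda/\zeta)^2\rceil$ independent trials, each as follows.
   * Draw $j$ with probability proportional to $|p_j|h_j(e_y)$, and set $e_0=e_y$.
   * For $i=1,\dots,j$, draw $e_i$ with probability proportional to $|\Pi(e_{i-1},e_i)|\,h_{j-i}(e_i)$.
   * Query these edges, and record $\sigma_{e_1}\cdots\sigma_{e_j}$ times the sign of the bracket in (14).
3. Let $\bar Y$ be the average record. Accept $y$ with probability $\max\{\bar Y,0\}$.
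4. If $y$ is accepted, draw $e=yy'$ with probability $q_ec_e/\mu(y)$. Return $y'$ with probability $w_e/c_e$, and otherwise return $y$.

---

A trial selects a term of (14) with probability proportional to the absolute value of its coefficient. So, given $y$, each record lies in $[-1,1]$ and has mean $\tilde\pi(y)/\bar\pi(y)$.

Let $\hat\pi(y)=\bar\pi(y)\,\mathbb E\max\{\bar Y,0\}$. One repetition accepts $y$ with probability $\hat\pi(y)/\Lambda$. Since $\pi(y)\ge0$,
$$|\hat\pi(y)-\pi(y)|\le\mathbb E\,|\bar\pi(y)\bar Y-\pi(y)|\le\frac{\bar\pi(y)}{\sqrt m}+|\tilde\pi(y)-\pi(y)|.$$
Hence $\|\hat\pi-\pi\|_1\le\zeta/10$. Lemma 4 gives $1-\zeta/10\le\|\pi\|_1\le1$.

It follows that the law $\hat\pi/\|\hat\pi\|_1$ of the accepted vertex is within $3\zeta/10$ of $\pi$ in $\ell_1$. Also $\|\hat\pi\|_1\ge\frac12$, so all repetitions fail with probability at most $\zeta/10$. Step 4 performs the marked attempt exactly. The total error, including the event of Lemma 4, is less than $\zeta$.

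The running time is $O(\Lambda^3d\,\zeta^{-2}\log(1/\zeta))$, which is within the stated bound. ∎

## 6 The `HostSolver` Algorithm

We apply the hub construction repeatedly, taking the hubs of one level as the terminals of the next. Set
$$\eta=\epsilon^2/\beta^6,\qquad Q=2\beta^{17}\epsilon^{-2},\qquad \Theta=\sqrt{\log n\,\log Q},\qquad k=\lceil2^\Theta\rceil .$$
Let $N_0$ be the host and let $Z_0=S$. While $Z_{\ell-1}\ne\emptyset$, apply Theorem 2 to $N_{\ell-1}$ and $Z_{\ell-1}$ to obtain $N_\ell$, $Z_\ell$ and $\mathcal F_\ell$. Let $\ell_*$ be the first level with $Z_{\ell_*}=\emptyset$. Put $T_\ell=Z_\ell\cup\partial$. On every hub edge, define $w_e=c_e$.

---

**Algorithm 3** `HostSolver`

`Walk`$(\ell,y)$:

1. While $y\notin T_\ell$:
   * Set $y\leftarrow$ `Walk`$(\ell-1,y)$.
   * If $y\notin\partial$, replace $y$ by the outcome of a $\Psi_y$-jump from $y$, in $N_\ell$ with ground $T_\ell$.
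2. Return $y$.

`SampleExit`$(v,\epsilon)$: Let $I=\lceil6Q^{\ell_*}/\epsilon\rceil$. Run `Walk`$(\ell_*,v)$, sampling every jump by `ApproxJump` with $\zeta=\epsilon/(3I)$. If more than $I$ loop iterations are started in total, stop and return an arbitrary boundary vertex.

`HostSolver`$(v,b,\epsilon,\gamma)$: Return the average of $b$ over $\lceil18\epsilon^{-2}\ln(2/\gamma)\rceil$ independent outputs of `SampleExit`$(v,\epsilon/3)$.

---

**Theorem 5.** *Let the host have at most $n$ vertices, at most $n$ edges, and conductances $1\le c_e\le n$. Let $1\le\kappa\le\log n$ and $1/n\le\epsilon\le1/2$. There is a deterministic preprocessing step, which takes time polynomial in $n$ and uses only the host, $\kappa$ and $\epsilon$, after which the following hold for every $\kappa$-hosted $w$ and every $v\in S$.*

*(i) `SampleExit` runs in time at most $\Phi$, and its output is within total variation distance $\epsilon$ of the exit law for $w$ from $v$.*

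*(ii) For every $b\in\mathbb R^\partial$ and $0<\gamma\le1/2$, `HostSolver` runs in time at most $\Phi\log(1/\gamma)$. With probability at least $1-\gamma$, its output is within $\epsilon\|b\|_\infty$ of $x(v)$.*

We first check that the hierarchy is well defined. We have $k\ge\beta^2$ and $\eta\ge n^{-3}$. By Theorem 2(i), $|Z_\ell|\le nk^{-\ell/2}$, and so
$$\ell_*\le\frac{2\log n}{\Theta}+1\le\log n .$$
Inductively, $N_\ell$ has at most $2n$ vertices and spread at most $n^{4+6\ell}\le2^{\beta/5}$. Thus Theorem 2 applies at every level. The extended conductances $w$ are $\kappa$-hosted by every $N_\ell$, because hub edges contribute equally to $\mathcal E_c$ and $\mathcal E_w$.

**Lemma 5.** *Suppose jumps are sampled exactly. Then for every vertex $y$ of $N_\ell$, the output of `Walk`$(\ell,y)$ is distributed as the first vertex of $T_\ell$ visited by the walk from $y$ in $N_\ell$. The expected number of iterations of its own loop is at most $Q$.*

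*Proof.* For $\ell=0$ every vertex lies in $T_0$, and there is nothing to prove. Let $\ell\ge1$ and $y\notin T_\ell$.

All the edges added at level $\ell$ join $Z_{\ell-1}$ to $Z_\ell$. So the walks in $N_{\ell-1}$ and $N_\ell$ agree until they reach $T_{\ell-1}$, and they do not meet $Z_\ell$ before then. By induction and the strong Markov property, the successive values of $y$ can be realized as the positions of one walk in $N_\ell$ at successive stopping times. None of these times exceeds the hitting time of $T_\ell$, and each iteration uses at least one attempt. This proves the first claim.

Give each attempt of this walk an independent uniform number in $[0,1]$. Let a jump mark an attempt when that number is at most its $q_e$. Call an attempt along $e$ *flagged* if its number is at most $\beta^2\sum_{\Psi\in\mathcal F_\ell}(\nabla_e\Psi)^2$. Every iteration except possibly the last ends with a marked attempt, and every marked attempt is flagged.

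Let $g$ be the Green's function from $y$ in $N_\ell$ with ground $T_\ell$. By Theorem 2(iv) with $f=\sqrt g$ and by Lemma 1, the expected number of flagged attempts is at most
$$\beta^2\sum_{\Psi\in\mathcal F_\ell}\langle g,\Gamma_c\Psi\rangle\le\beta^2K\,\mathcal E_c(\sqrt g)\le\beta^2K\kappa\beta\le\beta^{17}\epsilon^{-2}=Q/2 .$$
The expected number of iterations is therefore at most $1+Q/2\le Q$. ∎

*Proof of Theorem 5.* There are three sources of error in (i).

The first is the hubs. Eliminating a hub over $X$ replaces it by edges of conductance $a_X/|X|$ between all pairs in $X$, and does not change the exit law. These edges have energy $a_X\sum_{z\in X}(f(z)-\bar f_X)^2$. By Theorem 2(ii), Theorem 1 applies to the passage from $N_{\ell-1}$ to $N_\ell$ with $\alpha=\eta\kappa$. So the exit laws in $N_0$ and $N_{\ell_*}$ differ by at most
$$6\beta\ell_*\sqrt{\eta\kappa}\le6\epsilon/\sqrt\beta\le\epsilon/3 .$$

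The second is the limit on iterations. With exact jumps, Lemma 5 shows that `Walk`$(\ell_*,v)$ samples the exit law in $N_{\ell_*}$. The bound $Q$ holds from every starting vertex, so the expected total number of iterations is at most $Q+Q^2+\dots+Q^{\ell_*}\le2Q^{\ell_*}$. By Markov's inequality, the limit $I$ is exceeded with probability at most $\epsilon/3$.

The third is the approximation of jumps. Since $Q\le n^3$, we have $\log Q\le2\Theta$, and hence $Q^{\ell_*}\le2^{2\Theta}Q\le2^{4\Theta}$. So $I$, $1/\zeta$ and $Kk$ are all $2^{O(\Theta)}\le n^{O(1)}$. In particular $\zeta\ge e^{-\beta/5}$. By Theorem 2(iii), Theorem 3 applies to every jump with $M=Kk$. Couple the exact and approximate runs one jump at a time. They differ with probability at most $I\zeta=\epsilon/3$.

The running time is $I\cdot(\log n)^{O(\sqrt\kappa\,\Theta)}$. This is at most $\Phi$, because $\log Q=O(\log(\epsilon^{-1}\log n))$. The preprocessing consists of at most $\log n$ applications of Theorem 2, together with the tables of Theorem 3 for at most $2n$ terminals. This proves (i).

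For (ii), apply (i) with $\epsilon/3$ and $3n$ in place of $\epsilon$ and $n$. Each sample of $b$ has bias at most $\frac23\epsilon\|b\|_\infty$. By Hoeffding's inequality, the average is within $\frac13\epsilon\|b\|_\infty$ of its mean with probability at least $1-\gamma$. The factor $\epsilon^{-2}\le2^{2\Theta}$ is absorbed by increasing $C$. ∎

### 6.1 Dirichlet Heat Kernel Pagerank and the Green's Function

Both corollaries below apply Theorem 5 to a host with pendant boundary vertices added. After rescaling the conductances, this replaces $n$ by $n^{O(1)}$ and $\epsilon$ by $(\epsilon/\log n)^{O(1)}$, which changes only the constant $C$.

Let $d_w(y)=\sum_{e\ni y}w_e$. Let $P_S$ be the transition matrix of the walk with conductances $w$, without pauses, restricted to $S$. The *Dirichlet heat kernel pagerank* [5] from $v$ is $\rho_t=\chi_v^{\mathsf T}e^{-t(I_S-P_S)}$. We make it a probability distribution by assigning its missing mass to the symbol "exited".

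**Corollary 1.** *Under the hypotheses of Theorem 5, let $1\le t\le n$ be given at preprocessing. Then for every $v\in S$, the distribution $\rho_t$ can be sampled within total variation distance $\epsilon$ in time $\Phi$.*

*Proof.* For $f\in[-1,1]^S$, let $H(\tau)=\chi_v^{\mathsf T}e^{-\tau(I_S-P_S)}f$. Then $|H|\le1$ for $\tau>0$. The operator $I_S-P_S$ is positive semidefinite in $\ell_2(d_w)$. Also $d_w(v)\ge1/\kappa$, by Definition 1 applied to $\chi_v$. Hence $|H|\le\sqrt{2\kappa W}\le n^2$ when $\mathrm{Re}\,\tau\ge0$.

By the three lines theorem, $|H(e^\omega)|\le4$ when $|\mathrm{Im}\,\omega|\le1/\ln n$. Cauchy's estimate then gives $\|\rho_\tau-\rho_t\|_1\le4\ln n\,|\ln(\tau/t)|$ for all $\tau>0$. Total variation distance never exceeds 1, so the distance between $\rho_\tau$ and $\rho_t$ is at most $8\ln n\,|\tau/t-1|$.

Let $\tau$ be a sum of $m=\lceil(16\epsilon^{-1}\ln n)^2\rceil$ independent exponential variables of rate $\lambda=m/t$. Then $\mathbb E|\tau/t-1|\le m^{-1/2}$, so $\mathbb E\rho_\tau$ is within $\epsilon/2$ of $\rho_t$.

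For each $y\in S$ and each edge $e\ni y$, attach to $y$ a new boundary vertex, with host conductance $\lambda c_e$ and true conductance $\lambda w_e$. These conductances are still $\kappa$-hosted, because $d_c(y)\le\kappa d_w(y)$. Exiting at a new vertex attached to $y$ corresponds to the continuous-time walk being at $y$ when an exponential clock of rate $\lambda$ rings. Chain $m$ calls to `SampleExit`, each with error $\epsilon/(2m)$, and output "exited" if one of them reaches $\partial$. ∎

Let $\mathcal G_w$ and $\mathcal G_c$ be the inverses of the $S\times S$ blocks of $L_w$ and $L_c$. Let $\Delta=\|\mathcal G_c\mathbf 1\|_\infty$.

**Corollary 2.** *Under the hypotheses of Theorem 5, let $v\in S$, and let $f\in[-1,1]^S$ be given by queries. Then $(\mathcal G_wf)(v)$ can be estimated within $\epsilon\Delta$, with probability at least $1-\gamma$, in time $\Phi\log(1/\gamma)$.*

*Proof.* The matrix $\mathcal G_c$ is symmetric and nonnegative, so $\|\mathcal G_c\|\le\Delta$. If $g$ is the Green's function from $y$ with ground $\partial$, Lemma 1 gives
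$$(\mathcal G_w\mathbf 1)(y)=\|\sqrt g\|^2\le\Delta\,\mathcal E_c(\sqrt g)\le\Delta\beta^2 .$$
Put $\lambda=\epsilon/(2\beta^4\Delta)$ and $\mathcal G'=(\mathcal G_w^{-1}+\lambda I_S)^{-1}$. Then $0\le\mathcal G'\le\mathcal G_w$ entrywise, and $\mathcal G_w-\mathcal G'=\lambda\mathcal G_w\mathcal G'$. So $\|\mathcal G_wf-\mathcal G'f\|_\infty\le\epsilon\Delta/2$.

Attach to each $y\in S$ a new boundary vertex with value $f(y)$, by an edge with known conductance $\lambda$. Give $\partial$ the value zero. The local solution of this system is $\lambda\mathcal G'f$. Since $n^{-2}\le\Delta\le n^2$, the conductances have polynomial ratio. Apply Theorem 5(ii) with error $\epsilon^2/(4\beta^4)$, and divide the result by $\lambda$. ∎

## 7 Examples Illustrating the Result

The first example shows that the host alone can say almost nothing about the answer. Take a binary tree of depth $D$, with the leaves as boundary and with $c_e=1$. Below each internal vertex, give one child edge true conductance $1$ and the other $\frac12$. Then $\kappa=2$.

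At a given vertex, the two child subtrees have the same effective conductance $r$ to the leaves, and $r\ge\frac12$. The heavier edge therefore takes a fraction $(1+2r)/(2+3r)\ge\frac47$ of the current, or $\frac23$ at the last level. Consider the leaves whose path from the root has at least $55\%$ heavy edges. From the root, they have probability $1-e^{-\Omega(D)}$ under the true exit law and $e^{-\Omega(D)}$ under the host's.

Now subdivide each edge into $2^D$ edges of the same conductance. The two exit laws do not change, so they are singular up to $n^{-\Omega(1)}$. Moreover, any walk from the root crosses at least $\sqrt n$ distinct edges before it exits. Theorem 5 still samples the true exit law, to any fixed accuracy, with $n^{o(1)}$ queries. It does so equally well if every edge of the subdivided tree has its own arbitrary conductance in $[\frac12,1]$.

The second example shows that some bound on $\kappa$ is necessary. Let the host be a path of $2m$ unit edges with middle vertex $v$, and put $b=0$ at the left end and $b=1$ at the right end. If $w=c$, then $x(v)=\frac12$. Let $\kappa\ge2$ divide $m$, and lower $m/\kappa$ random edges of the left half to conductance $1/\kappa$. Then $x(v)\ge\frac35$.

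An algorithm making $q$ queries meets a lowered edge with probability at most $q/\kappa$. So error below $\frac1{20}$ with probability $\frac23$ requires $q\ge\kappa/3$, whatever the preprocessing. For $\kappa=m$, this is a constant fraction of all the edges.

**General remarks.** Our bounds are asymptotic, and the algorithm as stated is not practical. We do not know whether $\Phi$ is optimal, even for constant $\kappa$, and there is a large gap between its dependence on $\kappa$ and the linear lower bound above. The preprocessing stores dense matrices, and it would be useful to make it almost linear. Finally, the condition $w\le c$ is used throughout to bound the effect of a single edge. We leave open whether spectral similarity alone is enough when the true graph is given by adjacency lists.
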